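# A Two-Row Proof of the Classification of Householder Stationary Points in Bounded Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—** For complex uncorrelated sources whose real and imaginary parts have a common range, Erdogan classified the Householder stationary points of total range minimization as global minima, a global maximum, or saddle points. This article gives a simpler proof. A real rotation of two rows lowers the cost, and a complex rotation of two rows raises it by the triangle inequality. No derivative is taken, and all saddle points are treated together. The classification is obtained exactly as published when the cost is the sum of the entry magnitudes. For the total range itself, every item is obtained except the global maximum in dimension four. That item is false for this cost, and the point is shown to be a saddle. The argument also proves the almost Hadamard conjecture of Banica and Nechita in the special case of real matrices.

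***Index Terms*—** Almost Hadamard matrices, bounded component analysis, Householder matrices, saddle points.

## I. INTRODUCTION

When the sources in a Blind Source Separation problem are bounded, the ranges of the separator outputs can serve as a separation criterion. Pham used such criteria for independent sources in [1], and Vrins, Lee and Verleysen studied the extraction of one source at a time by range minimization in [2]. Cruces showed in [3] that independence can be relaxed to a condition on the joint support, which led to Bounded Component Analysis (BCA).

In [4], Erdogan considered the minimization of the total output range under a unitary constraint. The principal theorem of its convergence analysis, [4, Theorem 2], classifies a family of Householder stationary points. The proof divides the saddle points into two cases and uses three perturbations. The cost of each perturbed matrix is written out, and is then examined through square root estimates or a second derivative.

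Closely related results concern the entrywise 1-norm. Banica, Collins and Schlenker used a rotation of two rows to show that its local maximizers on the orthogonal group have no zero entries [5]. Banica, Nechita and Życzkowski showed that the Householder matrix of the normalized all-ones vector, in dimension at least three, is such a local maximizer [6]. Banica and Nechita [7] extended the rotation argument to the unitary group. Through a Hessian calculation, they found that this Householder matrix is not a local maximizer there, except in dimension four. Taken together, their two results give another route to the ascent half of the saddle point claim.

In this article, we replace all of these ascent calculations by one application of the triangle inequality. The descent half follows from a real rotation which keeps the signs of the entries fixed. We also correct one item of [4, Theorem 2], which holds for the entrywise 1-norm but not for the total range. None of the cited results is used in the proofs.

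Section II fixes the signal model, and Section III recalls the cost function and the algorithm. Section IV states the classification, and Section V concludes. The classification is proved in the Appendix.

*Notation:* We write $j=\sqrt{-1}$, and $\mathbf 1$ is the all-ones column vector. The symbol $\oplus$ forms a block diagonal matrix. The operator $\operatorname{sign}_c(z)=\operatorname{sign}(\operatorname{Re}z)+j\operatorname{sign}(\operatorname{Im}z)$, with $\operatorname{sign}(0)=0$, acts on matrices entry by entry. For invertible $\mathbf A$, $\mathcal P_U(\mathbf A)=\mathbf A(\mathbf A^H\mathbf A)^{-1/2}$ is its unitary polar factor.

## II. SOURCE SEPARATION SETUP

We use the model of [4]. There are $p\ge2$ complex sources $s_1,\dots,s_p$, whose $2p$ real and imaginary parts are uncorrelated, with zero mean and unit variance. The BCA assumptions are:

- **A1.** The mixing is linear, instantaneous and noiseless, and has full column rank.
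- **A2.** Each of the $2p$ real components is bounded and non-degenerate.
- **A3.** The convex hull of their joint support is the Cartesian product of the convex hulls of their individual supports.

After whitening and multiplication by a unitary separator, the outputs are $\mathbf z=\mathbf G\mathbf s$, where $\mathbf G$ can be any $p\times p$ unitary matrix. We call $\mathbf G$ a *perfect separator* if each row and each column has exactly one nonzero entry, and these entries belong to $\{\pm1,\pm j\}$.

## III. TOTAL RANGE MINIMIZATION

Let $R(\cdot)$ denote the length of the convex hull of the support of a real random variable, and put $w_k=R(\operatorname{Re}s_k)+R(\operatorname{Im}s_k)>0$. On a box with side lengths $r_i$, a linear form with coefficients $c_i$ has range $\sum_i|c_i|r_i$. By A3, the total output range is therefore

$$
\sum_{m}\big(R(\operatorname{Re}z_m)+R(\operatorname{Im}z_m)\big)=\sum_k w_k\sum_m\big(|\operatorname{Re}G_{mk}|+|\operatorname{Im}G_{mk}|\big). \tag{1}
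$$

The next statement and its argument are those of [4, Theorem 1]. They are included for completeness.

**Theorem 1:** Under A1–A3, the global minimizers of (1) over the unitary matrices are exactly the perfect separators.

*Proof:* The $2p$ real coordinates of a column have squares summing to one. Their absolute values thus sum to at least one, with equality exactly when a single coordinate is nonzero. Hence (1) is at least $\sum_kw_k$, with equality exactly when every column has a single nonzero entry, which lies in $\{\pm1,\pm j\}$. Orthogonality places these entries in distinct rows. ∎

From now on, the real and imaginary parts of all sources are assumed to have the same range, as in [4, Theorem 2]. Then (1) is a positive multiple of the first of the two costs

$$
J(\mathbf G)=\sum_{m,k}\big(|\operatorname{Re}G_{mk}|+|\operatorname{Im}G_{mk}|\big),\qquad F(\mathbf G)=\sum_{m,k}|G_{mk}|.
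$$

They satisfy

$$
J(\mathbf G)\ge F(\mathbf G),\quad\text{with equality if each entry is real or purely imaginary.} \tag{2}
$$

### A. Adaptive Algorithm

The algorithm of [4] alternates a subgradient step with symmetric orthogonalization. Its stationary points are defined there through an idealized recursion, in which the data include the corners of the support and the zero entries of $\mathbf G$ contribute nothing to the subgradient. With the common range absorbed into the step size $\mu$, this recursion is

$$
\mathbf G\ \longmapsto\ \mathcal P_U\big(\mathbf G-\mu\operatorname{sign}_c(\mathbf G)\big). \tag{3}
$$

## IV. CLASSIFICATION RESULTS FOR THE HOUSEHOLDER STATIONARY POINTS

As in [4], a unitary matrix is *stationary* if (3) fixes it for all sufficiently small $\mu>0$. A stationary point is a *saddle* of a cost if each of its neighborhoods in the unitary group contains points of strictly smaller cost and points of strictly larger cost.

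**Theorem 2:** Let $p\ge2$, and let $\mathbf v\in\mathbb C^p$ have exactly $L\ge1$ nonzero entries, each of magnitude $1/\sqrt L$, whose phases differ by integer multiples of $\pi/2$. Then

$$
\mathbf H=\mathbf I-2\mathbf v\mathbf v^H
$$

is stationary, and its type on the unitary group is as follows:

- *Global Minima:* If $L=1$ or $L=2$, it is a global minimum of both $F$ and $J$.
- *Global Maximum:* If $L=p=4$, it is a global maximum of $F$. For $J$ it is a saddle, although it maximizes $J$ among the unitary matrices whose entries are each real or purely imaginary.
- *Saddle:* In every other case, it is a saddle of both $F$ and $J$.

*Proof:* See the Appendix.

For $F$, this is the full classification announced in [4]. For $J$, it differs only at $L=p=4$, where the difference is unavoidable. In that case all sixteen entries are real or purely imaginary and have magnitude $1/2$, so

$$
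J(e^{jt}\mathbf H)=8(\cos t+\sin t)>8=J(\mathbf H),\qquad 0<t<\pi/2. \tag{4}
$$

The argument for this item in [4] rests on the equality of the entry magnitudes, which is the condition for maximizing $F$, not $J$.

The almost Hadamard conjecture [7] asserts that every local maximizer of $F$ on the unitary group has entries of constant magnitude. In [7] it is verified for several families, including real matrices that come from block designs and real symmetric circulant matrices. The ascent step of our proof covers all real matrices.

**Corollary 1:** A real orthogonal $p\times p$ matrix is a local maximizer of $F$ on the unitary group if and only if all its entries are $\pm1/\sqrt p$.

## V. CONCLUSION

The saddle property of a Householder stationary point follows from two features of its real form. Two rows with the same zero pattern give a descent, and two entries of different magnitudes in one column give an ascent. For $L\ge3$ the first feature is always present, and the second is absent only when $L=p=4$. As in [4], the classification concerns this explicit family, and no claim is made that it exhausts the stationary points of (3).

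## APPENDIX

The saddle point claims rest on the following lemma. The device of rotating two rows is the "rotation trick" of [5] and [7]. Part (i) is the known concavity of the 1-norm along a plane rotation between sign changes; compare the formula in the proof of [5, Lemma 3.1], and [8]. The simplification of the ascent is in part (ii). Its nearest precursor is the perturbation for $L=p$ in [4], which is analyzed there by a second derivative.

**Lemma 1:** Let $\mathbf G$ be a real orthogonal matrix.

(i) If two of its rows have their zeros in the same positions, then arbitrarily close to $\mathbf G$ there are real orthogonal matrices at which both $F$ and $J$ are strictly smaller.

(ii) If one of its columns has two entries of different magnitudes, then arbitrarily close to $\mathbf G$ there are unitary matrices at which both $F$ and $J$ are strictly larger.

*Proof:* By (2), it suffices to prove both parts for $F$. Write $c=\cos t$ and $s=\sin t$.

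(i) Replace the two rows $\mathbf x,\mathbf y$ by

$$
c\,\mathbf x+s\,\mathbf y,\qquad c\,\mathbf y-s\,\mathbf x.
$$

The matrix remains real orthogonal. For small $|t|$, the zero entries stay zero and the other entries keep their signs. The two rows therefore contribute $\alpha c+\beta s$ to $F$, where $\alpha=\|\mathbf x\|_1+\|\mathbf y\|_1>0$ and $\beta$ does not depend on $t$. Choose the sign of the small number $t\ne0$ so that $\beta s\le0$. The contribution is then strictly below its initial value $\alpha$.

(ii) Let $\mathbf x,\mathbf y$ be the rows containing the two entries. For $0<t<\pi/2$, replace them by

$$
c\,\mathbf x+js\,\mathbf y,\qquad c\,\mathbf y+js\,\mathbf x.
$$

The matrix remains unitary, and it tends to $\mathbf G$ as $t\to0$. Fix any column $k$, and put $a=|x_k|$ and $b=|y_k|$. Since $x_k$ and $y_k$ are real, the magnitudes of the two new entries add up to

$$
|ac+jbs|+|bc+jas|\ \ge\ |(a+b)(c+js)|\ =\ a+b. \tag{5}
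$$

Equality in this triangle inequality requires the plane vectors $(ac,bs)$ and $(bc,as)$ to be linearly dependent. Their determinant is $(a^2-b^2)cs$, so (5) is strict whenever $a\ne b$. Thus no column contributes less to $F$, and at least one contributes more. ∎

***Proof of Theorem 2:*** A common phase of $\mathbf v$ does not affect $\mathbf H$. After removing it, we can choose a perfect separator $\mathbf Q$ with $\mathbf Q\mathbf v=L^{-1/2}(1,\dots,1,0,\dots,0)^T$. The map $\mathbf G\mapsto\mathbf Q\mathbf G\mathbf Q^H$ is an isometry of the unitary group which only permutes the entries and multiplies them by powers of $j$. It preserves $F$ and $J$, and it commutes with (3). We may therefore assume that

$$
\mathbf H=\Big(\mathbf I_L-\frac2L\mathbf 1\mathbf 1^T\Big)\oplus\mathbf I_{p-L}.
$$

*Stationarity:* The matrix $\mathbf S=\operatorname{sign}_c(\mathbf H)$ equals $\mathbf H$ for $L\le2$, and equals $(2\mathbf I_L-\mathbf 1\mathbf 1^T)\oplus\mathbf I_{p-L}$ for $L\ge3$. In both cases $\mathbf H$ and $\mathbf S$ are commuting symmetric matrices, so $\mathbf I-\mu\mathbf H\mathbf S$ is symmetric and positive definite for small $\mu$. Since $\mathbf H^2=\mathbf I$, we have $\mathbf H-\mu\mathbf S=\mathbf H(\mathbf I-\mu\mathbf H\mathbf S)$, whose polar factor is $\mathbf H$.

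*Global Maxima and Global Minima:* A unit vector in $\mathbb C^p$ has 1-norm between $1$ and $\sqrt p$. Hence every unitary $\mathbf G$ satisfies

$$
p\le F(\mathbf G)\le p\sqrt p. \tag{6}
$$

- For $L\le2$, $\mathbf H$ is a signed permutation matrix, so $J(\mathbf H)=F(\mathbf H)=p$. By (2) and (6), it minimizes both costs.
- For $L=p=4$, $F(\mathbf H)=8$ attains the upper bound in (6). The restricted maximality for $J$ follows from the equality case of (2).

*Saddle Points:* Let $L\ge3$. The first two rows of $\mathbf H$ are both nonzero in exactly the first $L$ positions, so Lemma 1(i) gives a descent for both costs.

The first column consists of one entry $1-2/L>0$, then $L-1$ entries $-2/L$, then $p-L$ zeros. These all have the same magnitude only if $L=p=4$. In every other case, Lemma 1(ii) gives an ascent for both costs. For $L=p=4$, an ascent for $J$ is given by (4). ∎

***Proof of Corollary 1:*** By Lemma 1(ii), each column of a real local maximizer has entries of constant magnitude, and this magnitude must be $1/\sqrt p$. Conversely, such a matrix attains the upper bound in (6). ∎
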